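# Muon with Finite Newton–Schulz: A Short Proof of Nonsmooth Nonconvex Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon updates a matrix parameter by applying a few Newton–Schulz steps to its momentum. Li and Tsuchiya (2026) proved that, with randomized query points and an averaged output, it finds a $(\rho,\varepsilon)$-stationary point of a nonsmooth nonconvex objective from $O(\rho^{-1}\varepsilon^{-3}+\varepsilon^{-2})$ stochastic gradients. Their proof uses a discounted-regret decomposition, a conversion from regret to stationarity, and two theorems on functions of singular values. We give a direct proof that needs none of these. The Newton–Schulz loop multiplies the momentum by a bounded preconditioner, obtained by applying a nonincreasing function to its Gram matrix. The associated potential is therefore concave in the Gram matrix, and the analysis reduces to taking a tangent line, expanding a square, and summing once. The algorithm, assumptions, parameters, and complexity bound are those of the original theorem.

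## 1 Introduction

Muon (Jordan et al., 2024) is an optimizer for the weight matrices of neural networks. It averages the stochastic gradients into a momentum matrix, pushes the singular values of this matrix toward one, and moves against the result. The second operation consists of finitely many Newton–Schulz steps, each of which evaluates a fixed matrix polynomial.

On smooth objectives, stopping after finitely many steps can be treated as a perturbation of exact orthogonalization (Kim and Oh, 2026). Nonsmooth objectives call for a different argument, because exactly orthogonalized momentum can fail even on convex Lipschitz functions (Parshakova et al., 2026). Li and Tsuchiya (2026) showed that a suitable finite depth does yield a stationarity guarantee.

Their proof treats Muon as an online learner. It first identifies the update with the gradient of a convex potential, using the calculus of spectral functions (see Lewis, 1995). It then splits the discounted regret at each time into three terms. One of these is bounded through the fact that scalar Lipschitz constants carry over to singular-value maps (see Andersson et al., 2016). Finally, the conversion of Jiang et al. (2026) turns a weighted sum of the regrets into a stationarity bound. Regret does not appear in the conclusion, which suggests a question:

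> *Does the stationarity guarantee follow from an elementary estimate on a single step of Muon?*

### 1.1 Contributions of this paper

We show that it does, and give a self-contained proof of the following result.

**Theorem 1.1** (Informal version of Theorem 5.2; Li and Tsuchiya, 2026). *For a Lipschitz objective with unbiased bounded stochastic gradients, Muon with $q=O(\log(1/\varepsilon))$ Newton–Schulz steps per round returns a $(\rho,\varepsilon)$-stationary point in expectation after $O(\rho^{-1}\varepsilon^{-3}+\varepsilon^{-2})$ rounds.*

**Technical contributions.** We write the output of the Newton–Schulz loop on a momentum $M$ as $PM$, where $P=w(MM^\top)$. The scalar function $w$ is a product of positive nonincreasing factors, one per step, so its primitive is concave. The tangent-line inequality for this primitive gives a potential $\Phi$, close to the nuclear norm, with

$$
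\Phi(N)-\Phi(M)\le \tfrac12\langle N,PN\rangle-\tfrac12\langle M,PM\rangle .
$$

We substitute the next momentum $N=\beta M+(1-\beta)G$ and expand. The term quadratic in $M$ is negative and controls the size of the momentum. The cross term is, in expectation, a multiple of the decrease of the objective. The term quadratic in $G$ has order $(1-\beta)^2$. Summing over the rounds shows that the momentum is small on average.

The potential is the same function that Li and Tsuchiya use. They rely on its convexity and smoothness in $M$, whereas we rely on its concavity in $MM^\top$. This change has the following effects.

| Ingredient of the earlier proof | In this paper |
|---|---|
| Convexity and gradient formula for spectral functions | Not needed |
| Lipschitz theorem for singular-value maps | A scalar tangent line, averaged over eigenvectors |
| Regret decomposition and bound on momentum increments | One expanded square |
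| Conversion of the discounted regrets at all times | One unweighted telescoping sum, followed by Lemma 3.1 |

From matrix analysis we need only the spectral and singular value decompositions and standard norm inequalities.

### 1.2 Related work

**Muon on nonsmooth objectives.** To our knowledge, the proof of Li and Tsuchiya (2026) is the only earlier proof of Theorem 1.1. Besides the statement and the potential, we take from them the comparison of the Newton–Schulz polynomial with $1-(1-x)^{15/8}$, which we reprove in Lemma 5.1. Nonsmooth guarantees for other updates include those for Pion and Leon (Jiang et al., 2026), for spectral clipping under weak convexity (Liu et al., 2026), and the asymptotic results of Lai et al. (2026).

**Random query points and momentum.** Zhang et al. (2020) query gradients at a random point of each step and relate the squared momentum to the decrease of the objective. Their analysis, which gives $\widetilde O(\rho^{-1}\varepsilon^{-4})$ for a vector method with a scalar step size, is the closest precedent for our direct calculation. Cutkosky et al. (2023) obtained the rate $\rho^{-1}\varepsilon^{-3}$ through online learning. Discounted versions of their conversion were developed by Zhang and Cutkosky (2024), Ahn and Cutkosky (2024), and Jiang et al. (2026). The two facts in Section 3 come from this line of work.

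**Energies and concave trace functions.** Adding a kinetic energy to the objective is a classical way to study momentum. See Maddison et al. (2018) for general kinetic energies, and Chen et al. (2025) and Mustafi et al. (2026) for Muon and a regularized variant. The tangent inequality in Lemma 4.3 is a form of Klein's inequality (see Carlen, 2010). Quadratic majorizers of this kind underlie reweighted least squares for low-rank recovery (Fornasier et al., 2011; Mohan and Fazel, 2012). The potential behind Leon is also a concave trace function of a Gram matrix. Our contribution is to observe that finite Newton–Schulz has this structure and that it yields Theorem 1.1 directly.

## 2 Problem setting and the Muon update

This section recalls the setting and the algorithm of Li and Tsuchiya (2026).

**Notation.** Parameters lie in $\mathbb R^{m\times n}$ with $r:=m\le n$, and $\langle X,Y\rangle:=\operatorname{tr}(X^\top Y)$. The operator, Frobenius, and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_*$. Recall that $\|X\|_*\le\sqrt r\,\|X\|_{\rm F}$. A scalar function acts on a symmetric matrix through its eigenvalues. For $P\succeq0$, we write $\|X\|_P^2:=\langle X,PX\rangle$.

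### 2.1 Objective and stationarity

We minimize $\mathcal L\colon\mathbb R^{m\times n}\to\mathbb R$ from an initial point $W_0$.

**Assumption 2.1.** *The objective is differentiable, and $\Delta_{\mathcal L}:=\mathcal L(W_0)-\inf\mathcal L<\infty$. When queried at $W$, the oracle uses fresh randomness to return $G$ with*

$$
\mathbb E[G\mid W]=\nabla\mathcal L(W),\qquad
\mathbb E[\|G\|_{\rm F}^2\mid W]\le\Gamma^2,\qquad
\mathbb E[\|G-\nabla\mathcal L(W)\|_{\rm F}^2\mid W]\le\sigma^2,
$$

*where $\Gamma>0$ and $\sigma\ge0$.*

It follows that $\|\nabla\mathcal L\|_{\rm F}\le\Gamma$, so $\mathcal L$ is Lipschitz. Its gradient need not be continuous.

**Definition 2.2** (Jiang et al., 2026). For $\rho>0$, let

$$
\|\nabla\mathcal L(W)\|_*^{[\rho]}:=\inf_Y\|\mathbb E\,\nabla\mathcal L(Y)\|_*,
$$

where $Y$ ranges over finitely supported random matrices with $\mathbb EY=W$ and $\mathbb E\|Y-W\|_{\rm op}\le\rho$. The point $W$ is *$(\rho,\varepsilon)$-stationary* if this quantity is at most $\varepsilon$.

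### 2.2 Muon with momentum and finite Newton–Schulz

For Muon, the oracle is also assumed to satisfy $\|G\|_{\rm op}\le G_{\rm op}$ almost surely. As in the original work, we then take $\Gamma\le\sqrt r\,G_{\rm op}$ without loss of generality. Define

$$
p(\lambda):=1+\tfrac12(1-\lambda)+\tfrac38(1-\lambda)^2,\qquad
f(x):=x\,p(x^2)=\tfrac{15}8x-\tfrac54x^3+\tfrac38x^5,\qquad A:=p(0)=\tfrac{15}8 .
$$

**Algorithm 1.** The inputs are a momentum parameter $\beta\in(0,1)$, a radius $D>0$, a depth $q\ge0$, and a horizon $T$. Put $\alpha:=1-\beta$ and $M_0=X_1=0$. For $t=1,\dots,T$:

1. Set $W_t=W_{t-1}+X_t$. Draw $u_t\sim{\rm Unif}[0,1]$ independently, and obtain $G_t$ from the oracle at $\widetilde W_t=W_{t-1}+u_tX_t$.
2. Set $M_t=\beta M_{t-1}+\alpha G_t$.
3. Starting from $Y=M_t/G_{\rm op}$, repeat $Y\gets p(YY^\top)Y$ exactly $q$ times. Set $X_{t+1}=-DY$.

Return $\bar W_\tau$, where $\tau$ is independent of the run and

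$$
\bar W_t:=\sum_{s=1}^t\pi_{t,s}\widetilde W_s,\qquad
\pi_{t,s}:=\frac{\alpha\beta^{t-s}}{1-\beta^t},\qquad
\mathbb P(\tau=t)=\frac{c_t(1-\beta^t)}{T},\qquad
c_t:=\begin{cases}1,&t<T,\\ 1/\alpha,&t=T.\end{cases}
$$

This is the Muon learner run inside the discounted online-to-nonconvex conversion, written as a single loop.

## 3 From momentum to stationarity

The two facts in this section hold for any rule in Step 3, provided that $X_t$ is determined before round $t$ and $\|X_t\|_{\rm op}\le D$.

First, $\mathcal L$ is Lipschitz and hence absolutely continuous on segments. Averaging over the oracle and over $u_t$ gives

$$
\mathbb E\langle G_t,X_t\rangle
=\mathbb E\int_0^1\langle\nabla\mathcal L(W_{t-1}+uX_t),X_t\rangle\,du
=\mathbb E[\mathcal L(W_t)-\mathcal L(W_{t-1})].
\tag{1}
$$

Second, a small momentum certifies that the averaged point is nearly stationary.

**Lemma 3.1.** *Under Assumption 2.1, if $D\le\alpha\rho/2$, then for $1\le t\le T$,*

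$$
(1-\beta^t)\,\mathbb E\|\nabla\mathcal L(\bar W_t)\|_*^{[\rho]}
\le\mathbb E\|M_t\|_*+\sigma\sqrt{\frac{r\alpha}{1+\beta}} .
$$

*Proof.* We have $\|\widetilde W_s-W_t\|_{\rm op}\le(t-s+1)D$ for $s\le t$. Under the weights $\pi_{t,s}$, the number $t-s+1$ is a geometric variable of mean $1/\alpha$ conditioned to be at most $t$. The conditioning can only lower its mean, so the triangle inequality gives

$$
\sum_s\pi_{t,s}\|\widetilde W_s-\bar W_t\|_{\rm op}
\le2\sum_s\pi_{t,s}\|\widetilde W_s-W_t\|_{\rm op}\le\frac{2D}{\alpha}\le\rho .
$$

The distribution with mass $\pi_{t,s}$ at $\widetilde W_s$ is therefore admissible for $\bar W_t$ in Definition 2.2. Its mean gradient is $(M_t-Z_t)/(1-\beta^t)$, where

$$
Z_t:=\alpha\sum_{s=1}^t\beta^{t-s}\bigl(G_s-\nabla\mathcal L(\widetilde W_s)\bigr).
$$

The summands are martingale differences, so $\mathbb E\|Z_t\|_{\rm F}^2\le\alpha^2\sigma^2/(1-\beta^2)=\alpha\sigma^2/(1+\beta)$. The claim follows from $\mathbb E\|Z_t\|_*\le(r\,\mathbb E\|Z_t\|_{\rm F}^2)^{1/2}$. ∎

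## 4 Stationarity for momentum with a general preconditioner

In this section, we replace Step 3 by

$$
X_{t+1}=-D\,w(M_tM_t^\top)M_t
\tag{2}
$$

for a scalar function $w$. Section 5 shows that Step 3 is a special case.

**Assumption 4.1.** *The function $w\colon[0,\infty)\to[0,\infty)$ is continuous and nonincreasing. The function $h(x):=x\,w(x^2)$ is nondecreasing on $[0,\infty)$ and at most $1$, and*

$$
\delta:=\int_0^\infty(1-h(x))\,dx<\infty .
$$

Put $K:=w(0)$. The preconditioner satisfies $0\preceq w(MM^\top)\preceq KI$. For a thin singular value decomposition $M=U\Sigma V^\top$, we have

$$
w(MM^\top)M=U\,h(\Sigma)\,V^\top .
\tag{3}
$$

In particular $\|X_t\|_{\rm op}\le D$, so Section 3 applies.

### 4.1 Stationarity bound

**Theorem 4.2.** *Under Assumptions 2.1 and 4.1, Algorithm 1 with the update (2) and $D\le\alpha\rho/2$ satisfies*

$$
\mathbb E\|\nabla\mathcal L(\bar W_\tau)\|_*^{[\rho]}
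\le\frac{\Delta_{\mathcal L}}{DT}+\frac{\alpha K\Gamma^2}{2\beta}
+\Bigl(1+\frac{\beta}{\alpha T}\Bigr)\Bigl(r\delta+\sigma\sqrt{\frac{r\alpha}{1+\beta}}\Bigr).
\tag{4}
$$

### 4.2 Proof of Theorem 4.2

Define

$$
\psi(\lambda):=\frac12\int_0^\lambda w(s)\,ds,\qquad \Phi(M):=\operatorname{tr}\psi(MM^\top).
$$

Then $\Phi\ge0$ and $\Phi(0)=0$. Since $w$ is nonincreasing, $\psi$ is concave.

**Lemma 4.3.** *Let $M,N\in\mathbb R^{m\times n}$ and $P=w(MM^\top)$. Then*

$$
\|M\|_*-r\delta\le\Phi(M)\le\|M\|_P^2,
\tag{5}
$$

$$
\Phi(N)-\Phi(M)\le\tfrac12\|N\|_P^2-\tfrac12\|M\|_P^2 .
\tag{6}
$$

*Proof.* A change of variables gives $\psi(x^2)=\int_0^xh(s)\,ds$. This lies between $x-\delta$ and $xh(x)=x^2w(x^2)$. Summing over the singular values of $M$ proves (5).

For (6), let $(\lambda_i,e_i)$ and $(\mu_j,v_j)$ be eigenvalues and orthonormal eigenbases of $MM^\top$ and $NN^\top$. The weights $\theta_{ij}:=(e_i^\top v_j)^2$ have all row and column sums equal to one, and $\sum_{i,j}\theta_{ij}w(\lambda_i)\mu_j=\operatorname{tr}(PNN^\top)=\|N\|_P^2$. Because $\psi$ lies below its tangent lines,

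$$
\Phi(N)-\Phi(M)=\sum_{i,j}\theta_{ij}\bigl(\psi(\mu_j)-\psi(\lambda_i)\bigr)
\le\frac12\sum_{i,j}\theta_{ij}\,w(\lambda_i)(\mu_j-\lambda_i)
=\tfrac12\|N\|_P^2-\tfrac12\|M\|_P^2 .\qquad∎
$$

*Proof of Theorem 4.2.* Fix $t$, and write $M=M_{t-1}$ and $P=w(MM^\top)$, so that $PM=-X_t/D$. Apply (6) to $N=M_t=\beta M+\alpha G_t$ and expand the square:

$$
\begin{aligned}
\Phi(M_t)-\Phi(M_{t-1})
&\le-\frac{1-\beta^2}{2}\|M\|_P^2+\alpha\beta\langle G_t,PM\rangle+\frac{\alpha^2}{2}\|G_t\|_P^2\\
&\le-\alpha\beta\,\Phi(M_{t-1})-\frac{\alpha\beta}{D}\langle G_t,X_t\rangle+\frac{\alpha^2K}{2}\|G_t\|_{\rm F}^2 .
\end{aligned}
$$

The second line uses $1-\beta^2\ge2\alpha\beta$, the upper bound in (5), and $P\preceq KI$. All terms are integrable, since $0\le\Phi(\cdot)\le K\|\cdot\|_{\rm F}^2$.

Divide by $\alpha\beta$, take expectations, and sum over $t=1,\dots,T$. The potential differences telescope, and by (1) so do the inner products. Since $\Phi(M_0)=0$ and $c_T\le1/(\alpha\beta)$, we obtain

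$$
\sum_{t=1}^Tc_t\,\mathbb E\Phi(M_t)
\le\sum_{t=1}^{T-1}\mathbb E\Phi(M_t)+\frac{\mathbb E\Phi(M_T)}{\alpha\beta}
\le\frac{\Delta_{\mathcal L}}{D}+\frac{\alpha K\Gamma^2T}{2\beta}.
\tag{7}
$$

The law of $\tau$, Lemma 3.1, and the lower bound in (5) give

$$
\mathbb E\|\nabla\mathcal L(\bar W_\tau)\|_*^{[\rho]}
\le\frac1T\sum_{t=1}^Tc_t\Bigl(\mathbb E\Phi(M_t)+r\delta+\sigma\sqrt{\frac{r\alpha}{1+\beta}}\Bigr).
$$

Inserting (7) and $\sum_tc_t=T+\beta/\alpha$ proves (4). ∎

## 5 Muon with finite Newton–Schulz

It remains to identify the preconditioner computed by Step 3 and to substitute the parameters.

### 5.1 The Newton–Schulz preconditioner

**Lemma 5.1.** *If $\|G_t\|_{\rm op}\le G_{\rm op}$ for all $t$, then Step 3 has the form (2), where $w$ satisfies Assumption 4.1 with*

$$
K=A^q/G_{\rm op},\qquad \delta\le1/K .
$$

*Proof.* Since $f'(y)=A(1-y^2)^2$, $f(0)=0$, and $f(1)=1$, every iterate $f^{\circ j}$ maps $[0,1]$ increasingly onto itself. Set

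$$
h(x):=f^{\circ q}\bigl(\min\{x/G_{\rm op},1\}\bigr),\qquad w(x^2):=h(x)/x\quad(x>0).
$$

Then $h$ is continuous, nondecreasing, and at most $1$. A Newton–Schulz step keeps the singular vectors and applies $f$ to the singular values. Moreover, $\|M_t\|_{\rm op}\le G_{\rm op}$, because $M_t$ is a convex combination of $0,G_1,\dots,G_t$. By (3), Step 3 coincides with (2).

For $y=x/G_{\rm op}\in(0,1]$, repeated use of $f(y)=y\,p(y^2)$ gives

$$
w(x^2)=\frac1{G_{\rm op}}\prod_{j=0}^{q-1}p\bigl(f^{\circ j}(y)^2\bigr).
$$

Each factor is positive and nonincreasing in $y$, since $p$ is positive and decreasing on $[0,1]$. For $x\ge G_{\rm op}$, we have $w(x^2)=1/x$. Thus $w$ is nonincreasing and extends continuously to $w(0)=A^q/G_{\rm op}$.

Finally, for $y\in[0,1]$,

$$
1-f(y)=(1-y)^3\bigl(1+\tfrac98y+\tfrac38y^2\bigr)\le(1-y)^3e^{9y/8}\le(1-y)^{A}.
$$

Here we used $e^z\ge1+z+z^2/2$ for $z\ge0$, then $(1-y)e^y\le1$ and $3-\frac98=A$. Induction gives $1-f^{\circ q}(y)\le(1-y)^{A^q}$, and integration gives $\delta\le G_{\rm op}/(A^q+1)\le1/K$. ∎

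### 5.2 Nonsmooth nonconvex objectives

**Theorem 5.2** (Li and Tsuchiya, 2026). *Suppose that Assumption 2.1 holds and $\|G_t\|_{\rm op}\le G_{\rm op}$ almost surely. Let $B:=\sqrt r\,((1+2A)\Gamma+\sigma)$, $\rho>0$, and $0<\varepsilon\le B$. Run Algorithm 1 with*

$$
1-\beta=\Bigl(\frac{\varepsilon}{3B}\Bigr)^2,\qquad
D=\frac{(1-\beta)\rho}{4\beta},\qquad
q=\Bigl\lceil\log_A\frac{3BG_{\rm op}\sqrt r}{\Gamma\varepsilon}\Bigr\rceil,
$$

*and any horizon*

$$
T\ge\max\Bigl\{\frac{108\,\Delta_{\mathcal L}B^2}{\rho\varepsilon^3},\ \frac{9B^2}{\varepsilon^2}\Bigr\}.
$$

*Then $\mathbb E\|\nabla\mathcal L(\bar W_\tau)\|_*^{[\rho]}\le\varepsilon$. In particular, it suffices to use*

$$
O\Bigl(\frac{\Delta_{\mathcal L}\,r(\Gamma+\sigma)^2}{\rho\varepsilon^3}+\frac{r(\Gamma+\sigma)^2}{\varepsilon^2}\Bigr)
$$

*stochastic gradients.*

*Proof.* We have $\alpha\le1/9$, so $\beta\ge1/2$ and $D\le\alpha\rho/2$. The depth $q$ is positive because $\Gamma\le\sqrt r\,G_{\rm op}$. By Lemma 5.1 and the choice of $q$,

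$$
\frac{\sqrt{r/\alpha}}{\Gamma}\le K\le\frac{A\sqrt{r/\alpha}}{\Gamma},
\qquad\text{so}\qquad
r\delta\le\Gamma\sqrt{r\alpha},\qquad
\frac{\alpha K\Gamma^2}{2\beta}\le A\Gamma\sqrt{r\alpha}.
$$

The two conditions on $T$ give $\Delta_{\mathcal L}/(DT)\le\varepsilon/3$ and $\alpha T\ge1$. Theorem 4.2 now yields

$$
\mathbb E\|\nabla\mathcal L(\bar W_\tau)\|_*^{[\rho]}
\le\frac\varepsilon3+\sqrt{r\alpha}\,\bigl((A+2)\Gamma+2\sigma\bigr)
\le\frac\varepsilon3+2B\sqrt\alpha=\varepsilon .\qquad∎
$$

**Comparison of constants.** With $D=\alpha\rho/(4\beta)$, the regret bound and conversion lemma of Li and Tsuchiya combine to an inequality with the same last term as (4). Its first two terms are

$$
\frac{\Delta_{\mathcal L}}{\beta DT}
\qquad\text{and}\qquad
2\alpha K\Gamma^2\Bigl(1+\frac{\beta}{\alpha T}\Bigr).
$$

For $\beta\ge1/2$, the bound (4) is therefore no larger, term by term, at every depth and horizon.

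## 6 Conclusion

We proved the nonsmooth stationarity guarantee for Muon with finite Newton–Schulz from a one-step estimate. The tradeoff in the depth is visible in (4): a deeper iteration reduces the gap $r\delta$ between the potential and the nuclear norm, and increases the bound $K$ on the preconditioner.

Theorem 4.2 also covers the regularized polar map of Mustafi et al. (2026), for which $w(\lambda)=(\lambda+a^{-2})^{-1/2}$, $K=a$, and $\delta=1/a$. It requires $h(x)/x$ to be nonincreasing, so it does not cover every Lipschitz spectral map in the general regret theorem of Li and Tsuchiya. That theorem, their follow-the-regularized-leader interpretation, and their rates for smooth objectives are separate results that we have not reproved.
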